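# The Minimax Rate of Learning Competitive Equilibria with Concave Utilities

Claude

*Autonomous unpublished manuscript*

A mechanism repeatedly divides $m$ resources among $n$ agents, posts prices, and observes only noisy utilities of the bundles it allocated. We determine how fast it can learn a competitive equilibrium (CE) when the utilities are arbitrary concave functions with marginal values bounded above and below. With $d=\min(n,m)$, the minimax cumulative CE loss over $T$ rounds is
$$\widetilde\Theta\big(T^{\max\{2/3,\;(d+1)/(d+3)\}}\big).$$
Identifying an $\epsilon$-approximate CE takes $\widetilde\Theta(\epsilon^{-(d+2)/2})$ noisy rounds, or $\widetilde\Theta(\epsilon^{-(d-2)/2})$ exact utility queries. One algorithm attains all three rates. The lower bounds hold even if endowments are equal and only one agent's utility is unknown.

## 1 Introduction

Competitive equilibria are a standard way to share several resources efficiently and fairly. Computing one requires the agents' utility functions. In applications such as cluster scheduling, users often cannot write these down, although they can report how well an allocation served them.

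Guo, Kandasamy, Gonzalez, Jordan and Stoica [13] turned this observation into a bandit problem. They introduced the CE loss, studied generalized linear utilities with known features, and asked about broader classes of utilities. The natural class is that of concave utilities, the usual setting for the existence of a CE.

Two bodies of work suggest different answers for this class. A concave function can be maximized from bandit feedback with regret $\widetilde O(\sqrt T)$ in every fixed dimension [1]. Finding a fixed point, however, has a cost whose exponent grows with the dimension [14]. Our problem has a further difficulty: a bundle tried on one agent must be taken from the others, who lose utility during the experiment.

### 1.1 Contributions & summary of results

We settle the problem, up to logarithmic factors, for every fixed $n,m\ge2$ (Theorems 4.1 and 4.2). The exponents depend only on $d=\min(n,m)$.

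| Quantity | Tight rate | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| Cumulative CE loss | $T^{\max\{2/3,(d+1)/(d+3)\}}$ | $T^{2/3}$ | $T^{2/3}$ | $T^{5/7}$ |
| Noisy rounds to find an $\epsilon$-CE | $\epsilon^{-(d+2)/2}$ | $\epsilon^{-2}$ | $\epsilon^{-5/2}$ | $\epsilon^{-3}$ |
| Exact queries to find an $\epsilon$-CE | $\epsilon^{-(d-2)/2}$ | $1$ | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ |

With three resources, or three agents, learning with arbitrary concave utilities has the same loss exponent as learning with a single unknown bit. From $d=4$ on, the cost of searching for a fixed point dominates, and the exponent tends to one.

Learning the equilibrium is also much cheaper than learning the economy. Estimating a concave utility everywhere takes at least order $\epsilon^{-(m+4)/2}$ samples. Doing that first and then committing gives a bound of $T^{7/9}$ at best for three resources, against the optimal $T^{2/3}$.

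### 1.2 Related work

The closest work is [13], whose feedback model and CE loss we use. It states an $\widetilde O(\sqrt T)$ bound for a parametric class, and Appendix E explains how that statement relates to our lower bounds. Other work treats Markov exchange economies [17], matching markets [15], and fair division with additive values [21, 23]. Rates of $T^{2/3}$ caused by costly information are familiar from partial monitoring [4] and bilateral trade [3]. The $T^{2/3}$ part of our lower bound is a short argument of that kind.

For known utilities, equilibria can be computed or approximated in polynomial time in several models with a fixed number of goods or agents [8, 10, 11]. Papadimitriou and Yannakakis [20] prove exponential lower bounds for price adjustment from aggregate excess demand, which is essentially arbitrary [7]. On a grid $[N]^k$, finding a fixed point takes $\Theta(N^{k-1})$ queries, with or without randomization [5, 6, 14]. These results do not determine the cost of utility queries or the loss incurred while making them. To our knowledge, none of the three rates above was known for general $d$.

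We borrow several ideas. The outer search is the degree bisection of [5, 14], and its version for few agents uses Negishi's welfare weights [19]. Our clustering lemma is related to Minty's parametrization of monotone operators [18] and to cap coverings of convex bodies [2, 9]. Inferring many labels from a few random probes is in the spirit of [16]. Butterfly routing, and the comparison of instances through a deleted path, appear in the lower bound of Göös and Rubinstein [12].

## 2 Background

### 2.1 Exchange economies

There is one unit of each resource. Agent $i$ has a known endowment $e_i$, with $\sum_ie_i=\mathbf 1$, and an unknown utility $u_i:[0,1]^m\to[0,1]$. An allocation $x=(x_1,\dots,x_n)\ge0$ is *feasible* if $\sum_ix_i\le\mathbf 1$. Prices $p$ lie in the probability simplex. The best utility that agent $i$ can afford is
$$v_i(p)=\max\{u_i(x):x\in[0,1]^m,\ p\cdot x\le p\cdot e_i\}.$$
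A CE is a feasible allocation together with prices at which every agent holds an optimal affordable bundle.

### 2.2 Finding zeros by bisection

A continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ with no zero on the boundary has a *degree*, determined by its boundary values. We use three standard facts. The degree is nonzero if the map points inward. It is additive when the box is split by a hyperplane containing no zero. A box of nonzero degree contains a zero.

## 3 Online Learning Formulation

In round $t$, the mechanism chooses a feasible allocation $x_t$ and prices $p_t$. For each agent it observes $u_i(x_{t,i})$ plus conditionally centered, $1$-sub-Gaussian noise. In the *exact* model there is no noise, and a round is called a query.

### 3.1 Losses

Following [13], define
$$\ell(x,p)=\sum_{i}\big(v_i(p)-u_i(x_i)\big)^+,\qquad L_T^{\rm CE}=\sum_{t=1}^T\ell(x_t,p_t).$$
A feasible pair with $\ell(x,p)\le\epsilon$ is an *$\epsilon$-CE*. Requiring exact budgets and exact market clearing would change $\epsilon$ only by a constant factor (Appendix E).

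### 3.2 Model and assumptions

For a known constant $L$, let $\mathcal E_L$ be the class of economies in which $e_{ij}\ge1/L$, each $u_i$ is concave, and
$$L^{-1}\|x'-x\|_1\le u_i(x')-u_i(x)\le L\|x'-x\|_1\qquad\text{whenever }x\le x'.$$
We assume no smoothness, separability, substitutability or uniqueness of equilibrium.

The parameters $n,m,L$ are fixed. Constants $c,C$, those in $O(\cdot)$, $\lesssim$ and $\asymp$, and the powers of logarithms hidden by tildes may depend on them. We write $k=d-1$.

## 4 Algorithm and Theoretical Results

The algorithm searches the $k$-dimensional space $\{y\in\mathbb R^d:\mathbf 1\cdot y=1\}$. Take a large cube in this space centered at $\mathbf 1/d$, and triangulate a grid on it of mesh $c\epsilon$. Grid points receive *labels* in $\mathbb R^d$.

- If $m\le n$, a point is a price vector, and its label is an approximate excess demand. The point is *outer* if $\min_jy_j\le1/(4mL^2)$.
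- If $n<m$, a point indexes the Pareto frontier, and its label lists the agents' approximate unspent budgets. The point is *outer* if $\max_jy_j-\min_jy_j\ge2$.

The cube is large enough that its boundary is outer. An outer point is labelled, at no cost, by the unit vector $\mathbf 1_j$ of a smallest coordinate. We project labels onto $\mathbf 1^\perp$ and interpolate linearly. A simplex is *balanced* if it contains a zero, that is, if a convex combination of its labels is a multiple of $\mathbf 1$.

> **Algorithm 1: Random bisection**
>
> **Input:** accuracy $\epsilon$. The current box is initially the whole cube.
>
> 1. While the box is larger than one grid cell:
>    - (a) Choose a grid hyperplane perpendicular to its longest side, uniformly from the middle third. The part inside the box is the *cut*.
>    - (b) Label the unlabelled points of the cut by probing a few and inferring the rest (Appendix B if $m\le n$, Appendix C otherwise).
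>    - (c) If the cut contains a balanced simplex, go to step 2. Otherwise keep a side of nonzero degree.
> 2. Convert a balanced simplex into a pair $(x,p)$, and play it in all remaining rounds.

**On the algorithm design.** An experiment is cheap when it stays close to a feasible allocation of small loss. Some probes cannot stay close, for instance when an agent is nearly indifferent along a long segment. A fixed cut could consist entirely of such points. A random cut meets few of them.

### 4.1 Upper bounds on the loss

**Theorem 4.1.** *For every economy in $\mathcal E_L$ and all small $\epsilon$, Algorithm 1 outputs an $O(\epsilon)$-CE with probability at least $1-\epsilon$. In expectation, it uses $\widetilde O(\epsilon^{-(d+2)/2})$ rounds to do so, or $\widetilde O(\epsilon^{-(d-2)/2})$ queries in the exact model. With $\epsilon=T^{-\min\{1/3,\,2/(d+3)\}}$,*
$$\mathbb E[L^{\rm CE}_T]=\widetilde O\big(T^{\max\{2/3,\,(d+1)/(d+3)\}}\big).$$

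### 4.2 Lower bounds on the loss

**Theorem 4.2.** *For all $n,m\ge2$ there is $L_0$ such that the following hold for $L\ge L_0$ and every randomized mechanism. The noise in (a) and (b) is independent standard Gaussian.*

*(a) Some economy in $\mathcal E_L$ has $\mathbb E[L_T^{\rm CE}]=\widetilde\Omega\big(T^{\max\{2/3,\,(d+1)/(d+3)\}}\big)$.*

*(b) Finding an $\epsilon$-CE with probability $2/3$ on all of $\mathcal E_L$ requires $\widetilde\Omega(\epsilon^{-(d+2)/2})$ rounds.*

*(c) In the exact model, the same task requires $\widetilde\Omega(\epsilon^{-(d-2)/2})$ queries.*

*This remains true if $e_i=\mathbf 1/n$ and all utilities but one are known.*

**Proof sketch.** Both searches have a hidden monotone structure. For few agents it comes from the concave Pareto frontier. For few resources it appears when each agent's net demand is divided by her marginal utility of money. Monotonicity splits a cut into about $\epsilon^{-(k-1)/2}$ clusters, each needing $\widetilde O(\epsilon^{-2})$ rounds. A volume argument shows that expensive clusters are rare. The total loss is what it would be if each of these rounds cost $\sqrt\epsilon$, apart from an additive $\widetilde O(\epsilon^{-2})$.

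For the lower bound, we start from an economy with a $k$-dimensional continuum of equilibria and perturb one utility. The perturbation's values on that agent's demand surface are cheap to observe. Its derivative across the surface is expensive, because the other utilities have kinks. We encode a routing network in these two functions so that learning any switch is costly, whichever function is measured. The only remaining equilibria lie at the network's unused input.

## 5 Conclusion

We determined the minimax loss, the sample complexity and the query complexity of competitive equilibrium for concave utilities. Their exponents are set by the smaller of the number of agents and the number of resources. We have not optimized running time or the dependence on $n,m,L$. Utilities with unbounded marginal values, such as CES utilities near the boundary, remain open.

## References

1. A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.
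2. R. Arya, S. Arya, G. da Fonseca, D. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *SODA*, 2020.
3. N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. A regret analysis of bilateral trade. *EC*, 2021.
4. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
5. X. Chen, X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM*, 2008.
6. X. Chen, S.-H. Teng. Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088.
7. G. Debreu. Excess demand functions. *J. Math. Econ.*, 1974.
8. N. Devanur, R. Kannan. Market equilibria in polynomial time for fixed number of goods or agents. *FOCS*, 2008.
9. R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
10. F. Echenique, A. Wierman. Finding a Walrasian equilibrium is easy for a fixed number of agents. *EC*, 2012.
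11. J. Garg, Y. Tao, L. Végh. Approximating equilibrium under constrained piecewise linear concave utilities with applications to matching markets. *SODA*, 2022.
12. M. Göös, A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. arXiv:1805.06387.
13. W. Guo, K. Kandasamy, J. Gonzalez, M. Jordan, I. Stoica. Learning competitive equilibria in exchange economies with bandit feedback. arXiv:2106.06616.
14. M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
15. M. Jagadeesan, A. Wei, Y. Wang, M. Jordan, J. Steinhardt. Learning equilibria in matching markets from bandit feedback. arXiv:2108.08843.
16. D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
17. Z. Liu, M. Lu, Z. Wang, M. Jordan, Z. Yang. Welfare maximization in competitive equilibrium: reinforcement learning for Markov exchange economy. *ICML*, 2022.
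18. G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
19. T. Negishi. Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica*, 1960.
20. C. Papadimitriou, M. Yannakakis. An impossibility theorem for price-adjustment mechanisms. *PNAS*, 2010.
21. A. Procaccia, B. Schiffer, S. Zhang. Honor among bandits: no-regret learning for online fair division. *NeurIPS*, 2024.
22. R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
23. H. Yamada, J. Komiyama, K. Abe, A. Iwasaki. Learning fair division from bandit feedback. arXiv:2311.09068.

## A Technical Lemmas

We describe bundles by net trades $z\in X_i=[0,1]^m-e_i$, and write $u_i(z)$ for $u_i(e_i+z)$. Note that $X_i\supset[-1/L,1/L]^m$.

**Lemma A.1.** *(a) For each agent and each $p$ there is $\lambda(p)\in[L^{-2},L]$ such that*
$$b_p(z):=v(p)+\lambda(p)\,p\cdot z-u(z)\ge0\qquad(z\in X).$$
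*In particular, $v$ is Lipschitz.*

*(b) A feasible pair of loss $\ell$ has $|p\cdot z_i|\lesssim\ell$ for all $i$.*

*(c) Given $p$ and any trades $z_j\in X_j$, one observation of each $u_j(z_j)$ can be obtained in $n$ rounds with loss $\lesssim\sum_j(v_j(p)-u_j(z_j))^++|\sum_jz_j|$.*

*Proof.* (a) Take a Lagrange multiplier of the budget constraint. The empty bundle gives $\lambda\le L$. An affordable bundle $x$ has $\|\mathbf 1-x\|_1\ge p\cdot(\mathbf 1-x)\ge1/L$, so the full bundle gives $\lambda\ge L^{-2}$. Applying the inequality to an optimal trade at $p'$ shows $v(p')\le v(p)+L\|p-p'\|_1$.

(b) By (a), each $p\cdot z_i\ge-L^2\ell$, and their sum is nonpositive.

(c) Give each agent in turn her exact bundle, and remove any excess from the others' bundles. ∎

An *estimate within $\theta$* is an average of $O(\theta^{-2}\log(1/\epsilon))$ observations, or one exact query. The algorithm requests at most $\epsilon^{-O(1)}$ estimates, all with $\theta\gtrsim\epsilon$. Hence all are correct except with probability $\epsilon^{C}$, for $C$ as large as we wish. We analyze the run up to the first incorrect estimate. The remainder contributes negligibly to every expectation.

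**Lemma A.2 (convex search).** *Let $\phi$ be convex and $O(1)$-Lipschitz on a box of fixed dimension with sides between $cg$ and $C$. Put $\Delta=\phi-\min\phi$ and $S=\{\Delta\le g\}$. With $\mathrm{polylog}(1/g)$ estimates of $\phi$, one can find a point of $S$, the value $\min\phi$ within $g$, and a symmetric convex set $E$ with*
$$S-S\subset E\subset C(S-S).$$
*No estimate at a point $x$ needs to be more accurate than $c(g+\Delta(x))$.*

*Proof.* First let $\psi\ge g$ be convex and Lipschitz on an interval, and available with relative error $\eta$. Evaluate it at the three quarter points. If an outer value is certified to exceed the middle one, discard the adjacent end quarter. Otherwise convexity shows that the middle value is within a factor $1+O(\eta)$ of the minimum. After $O(\log(1/g))$ steps the interval is short enough for the same conclusion. Partial minimization preserves convexity, so nesting this procedure handles any fixed dimension.

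Given $a\in[\min\phi-4g,\min\phi-g]$, apply the procedure to $\psi=\phi-a\ge g+\Delta$. Relative error $\eta$ is obtained by halving the tolerance until it is a small fraction of the estimate. Such an $a$ is obtained by running the same procedure at geometrically decreasing scales.

To construct $E$, choose successive unit vectors $\omega_j$ orthogonal to the vectors $\xi_1,\dots,\xi_{j-1}$ already found. Bisect on $s$, minimizing $\phi(x)+C(s\mp\omega_j\cdot x)^+$. Since $S$ contains a ball of radius $cg$, this gives $x^\pm\in\{\Delta\le2g\}$ such that $\xi_j=x^+-x^-$ has $\omega_j\cdot\xi_j$ at least half the width of $S$ along $\omega_j$. By convexity, $\xi_j\in2(S-S)$. Back substitution shows that every vector of $S-S$ has bounded coefficients in the basis $(\xi_j)$. Take $E=C\operatorname{conv}\{\pm\xi_j\}$. ∎

We also use this lemma in nested form, for functions that are themselves defined by convex optimization. Known linear constraints are handled by exact penalties.

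**Lemma A.3 (clusters).** *Fix a current box, a set $Y$ of its grid points, a scale $g\in[\epsilon,1]$ and a constant $\eta\in(0,1)$. Let $Q(y)\subset\mathbf 1^\perp$, for $y\in Y$, be nonempty, uniformly bounded, compact convex sets satisfying*
$$(y-y')\cdot(\zeta-\zeta')\ge-Cg\qquad(\zeta\in Q(y),\ \zeta'\in Q(y')).\tag{1}$$
*Then $Y$ can be partitioned into clusters such that, for $y,y'$ in one cluster, $\zeta,\zeta''\in Q(y)$ and $\zeta'\in Q(y')$,*
$$|y-y'|\lesssim\eta\sqrt g,\qquad|(y-y')\cdot(\zeta-\zeta'')|\le\eta g,\qquad(y-y')\cdot(\zeta-\zeta')\le2\eta g.\tag{2}$$
*Give a cluster the weight $\sqrt g+\max_y\operatorname{diam}Q(y)$. The clusters met by the random cut have expected number $\widetilde O(g^{-(k-1)/2})$ and expected total weight $\widetilde O(g^{-(k-2)^+/2})$.*

*Proof.* Let $w$ be the larger of $g$ and the longest side, let $y_c$ be the center of the box, and put $\varrho=\sqrt{g/w}$. With $\mathbb B$ the unit ball of $\mathbf 1^\perp$, define
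$$\bar Q(y)=Q(y)+(y-y_c)/w+\varrho\,\mathbb B.$$
These sets are uniformly bounded. They still satisfy (1), since $s^2/w-2\varrho s\ge-g$ for all $s$. Let $\|a\|_y=\max\{a\cdot\xi:\xi\in\bar Q(y)-\bar Q(y)\}$.

Consider any $Y'\subset Y$ on which $\operatorname{diam}\bar Q(y)\in[r,2r]$. Each $\bar Q(y)$ then has volume $\gtrsim r\varrho^{k-1}$. So does its inscribed John ellipsoid shrunk by one half about its center. Some point $\zeta^*$ therefore lies in these shrunken ellipsoids for all $y$ in a set $Y''$ with $|Y''|\gtrsim r\varrho^{k-1}|Y'|$.

For $y\in Y''$ we have $\zeta^*+c(\bar Q(y)-\bar Q(y))\subset\bar Q(y)$. Applying (1) to these points and to $\zeta^*\in\bar Q(y')$ gives $\|y-y'\|_y\lesssim g$ for all $y,y'\in Y''$. By the triangle inequality, each of these norms is $O(g)$ on the single set $\mathcal K=\operatorname{conv}(Y''-Y'')$.

Cover $Y''$ by $O(1)$ translates of a small multiple of $\mathcal K$, and take the most populated as a cluster. In it, $\|y-y'\|_y\le\eta g$. This gives the second inequality of (2), and also $|y-y'|\le\eta\sqrt{gw}$. Comparing points of $\bar Q(y)$ and $\bar Q(y')$ with $\zeta^*$ gives the third.

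Removing clusters repeatedly partitions each dyadic class into $\widetilde O(r^{-1}\varrho^{1-k})$ clusters of weight $O(r)$. The cut meets each with probability $O(\sqrt{gw}/w)=O(\varrho)$. The expected weight is thus $\widetilde O(\varrho^{2-k})$. Since $r\gtrsim\varrho$, the expected number is $\widetilde O(\varrho^{1-k})$. Finally, $\sqrt g\lesssim\varrho\le1$. ∎

**Lemma A.4.** *Algorithm 1 finds a balanced simplex after $O(\log(1/\epsilon))$ cuts.*

*Suppose a simplex has outer vertices, with labels $\mathbf 1_j$ for $j\in J$. It is not balanced if there is $\pi$ with $\pi\cdot\mathbf 1=1$ such that, for all $j\in J$, we have $|J|\pi_j<1$ and $\xi_j>\pi\cdot\xi$ for the label $\xi$ of every non-outer vertex.*

*Proof.* The boundary labels point inward, so the first claim follows from Section 2.2. For the second, the functional $\xi\mapsto\sum_{j\in J}(\xi_j-\pi\cdot\xi)$ vanishes on $\mathbf 1$ and is positive on every label of the simplex. ∎

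## B Bounding $L^{\rm CE}$ with Few Resources

Here $d=m$. We omit the agent's index when it is fixed. Define
$$\Delta_p(z)=v(p)-u(z)+2L(p\cdot z)^+,\qquad D^g(p)=\{z\in X:\Delta_p(z)\le g\}.$$
The function $\Delta_p(z)$ is convex in $z$, has minimum zero, and is Lipschitz in $(p,z)$. Lemma A.1 gives
$$\Delta_p(z)\asymp b_p(z)+|p\cdot z|\asymp|v(p)-u(z)|+|p\cdot z|.\tag{3}$$
Contracting towards a minimizer shows that, for all $z,z'\in X$,
$$z-z'\in\Big(2+\frac{\Delta_p(z)+\Delta_p(z')}{g}\Big)\big(D^g(p)-D^g(p)\big).\tag{4}$$
Put $r_g(p)=\sum_i\operatorname{diam}D_i^g(p)$. Then $r_g\gtrsim g$ and $r_{2g}\lesssim r_g$.

### B.1 Labelling a cut

We use scales $g=g_0,g_0/2,\dots,\epsilon$, where $g_0$ is a small constant and $\epsilon$ is rounded accordingly. Initially all unlabelled points of the cut are *active*.

A *probe* of $p$ at scale $g$ applies Lemma A.2 to $2L(p\cdot z)^+-u_i(z)$ for each agent. It records a point of $D_i^g(p)$, an estimate of $v_i(p)$, and a set $E_i$. Call a utility profile in our class *consistent* if all records at this scale are correct for it. A price $p$ is *settled* if there are $\hat z_i\in X_i$ and $\hat r$ such that, for every consistent profile,
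$$\Delta_{i,p}(\hat z_i)\le C_1g\ \text{ for all }i,\qquad\hat r/C_1\le r_g(p)\le\hat r.$$
Here $C_1$ is a large constant. In particular, a probed price is settled.

At each scale, probe a uniformly random unsettled active point until none remains. An active point then receives the label $\sum_i\hat z_i$ if $|\sum_i\hat z_i|>C_2\hat r$ or $g=\epsilon$, where $C_2\gg C_1$. Otherwise it stays active.

*Cost of a probe.* If $p$ is active at scale $g<g_0$, the previous scale supplies trades with $\Delta_{j,p}(\hat z_j)\lesssim g$ and $|\sum_j\hat z_j|\lesssim r_g(p)$. To observe $u_i(z)$, use Lemma A.1(c) with $\hat z_j$ for the other agents. By (4), the loss per observation is $\lesssim r_g(p)(1+\Delta_{i,p}(z)/g)$. Only $\widetilde O((g+\Delta_{i,p}(z))^{-2})$ observations are needed at $z$. So the probe has loss
$$\widetilde O\big(r_g(p)/g^2\big).\tag{5}$$
At the constant scale $g_0$ this bound is trivial.

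### B.2 Inferring demand

**Lemma B.1.** *For every constant $K$ there is $c_K>0$ with the following property. Let $E=D^g(p_0)-D^g(p_0)$, and suppose $|(p-p_0)\cdot\xi|\le c_Kg$ for all $\xi\in E$. Suppose $\bar z\pm\pi\omega\in X$, where*
$$p_0\cdot\bar z=0,\qquad p_0\cdot\omega=1,\qquad\pi\ge\max\{g,4|p\cdot\bar z|\},$$
$$u(\bar z+\pi\omega)+u(\bar z-\pi\omega)\ge2v(p_0)-Kg.\tag{6}$$
*Then the segment between $\bar z\pm\pi\omega$ has a unique point $z'$ with $p\cdot z'=0$. It satisfies $\Delta_p(z')\lesssim g$, and $\operatorname{diam}D^g(p)\asymp\operatorname{diam}D^g(p_0)$.*

*Proof.* Write $b=b_{p_0}$. By (6), $b\le Kg$ on the segment. Then (3) and (4) give $g\omega\in CE$, so $|p\cdot\omega-1|\le1/2$ for small $c_K$. Hence $z'=\bar z+s'\omega$ with $|s'|\le\pi/2$.

Write any $z\in X$ as $\bar z+s\omega+\xi$, where $s=p_0\cdot z$. With $\theta=\pi/(\pi+|s|)$,
$$\bar z+\theta\xi=\theta z+(1-\theta)\big(\bar z-\operatorname{sgn}(s)\pi\omega\big).$$
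This point lies on the budget plane of $p_0$ and has $b\le\theta b(z)+Kg$. By (4), $\xi\in C(1/\theta+b(z)/g)E$. Also $1/\theta\le2+|s-s'|/g$. Setting $J=g+b(z)+|s-s'|$, we obtain $z-z'\in C(J/g)E$. Consequently
$$p\cdot z=s-s'+O(c_KJ),\qquad u(z)-u(z')=\lambda(p_0)(s-s')-b(z)+b(z').$$

Now let $z\in D^g(p)$. The first identity gives $|s-s'|\lesssim g+c_KJ$. Since $u(z)\ge u(z')-g$, the second gives $b(z)\lesssim g+|s-s'|$. For small $c_K$ we conclude that $J\lesssim g$. Thus $D^g(p)\subset z'+CE$ and $v(p)\le u(z')+Cg$.

Conversely, let $z\in D^g(p_0)$. The point $z''=z'+(z-\bar z)/2$ is the midpoint of $z$ and $\bar z+2s'\omega$. It has $b(z'')\lesssim g$, $p_0\cdot z''=s'+O(g)$ and $p\cdot z''=O(g)$. Hence $\Delta_p(z'')\lesssim g$, and (4) gives the reverse bound on the diameter. ∎

Apply Lemma A.3 to the non-outer points of the box, with $Q(p)$ the projection onto $\mathbf 1^\perp$ of $-\sum_iD_i^g(p)/\lambda_i(p)$. For one agent, with $z\in D^g(p)$ and $z'\in D^g(p')$, (3) gives
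$$\lambda(p)\lambda(p')\,(p-p')\cdot\Big(\frac{z'}{\lambda(p')}-\frac z{\lambda(p)}\Big)=b_p(z')+b_{p'}(z)+O(g).$$
Since $b\ge0$, condition (1) holds. Within a cluster, the third inequality of (2) forces $b_p(z')\lesssim g$ for every agent. That is,
$$v(p')-v(p)=\lambda(p)\,p\cdot z'+O(g),\tag{7}$$
with a constant independent of $\eta$. Since $p\cdot z=O(g)$ on $D^g(p)$, we also have $r_g(p)\lesssim g+\operatorname{diam}Q(p)$.

**Lemma B.2.** *For small $\eta$, each cluster receives $\widetilde O(1)$ probes in expectation at its scale.*

*Proof.* Fix an agent. Let $p_-,p_0,p_+$ be probed prices in a cluster, with recorded trades $z_-,z_0,z_+$. Put $\Gamma=\min\{v(p_+)-v(p_0),\,v(p_0)-v(p_-)\}$. Suppose $p$ is in the same cluster and
$$|v(p)-v(p_0)|\le\max\{g,\gamma\Gamma\},\tag{8}$$
where $\gamma$ is a small constant. We claim that Lemma B.1 applies, with the same segment, to every consistent utility.

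Suppose first that $\Gamma\ge g/\gamma$. By (7), $\pi:=\min\{p_0\cdot z_+,-p_0\cdot z_-\}\gtrsim\Gamma$. Let $\bar z$ be the point of $[z_-,z_+]$ with $p_0\cdot\bar z=0$, and let $\omega$ be the direction of this segment with $p_0\cdot\omega=1$. The records fix $u(z_\pm)$ and $v(p_0)$ within $O(g)$. So (7) and concavity give (6) for every consistent utility. By (4), (2) and (7),
$$|p\cdot\bar z|\le|p\cdot z_0|+O(g)\lesssim\gamma\Gamma.$$
For small $\gamma$ this is at most $\pi/4$, and $\pi\ge g$.

Suppose instead that $\Gamma<g/\gamma$. Then (7) gives $|p\cdot z_0|\lesssim g$. Take $\omega=\mathbf 1$, $\pi=C'g$ and $\bar z=(1-C''g)(z_0-(p_0\cdot z_0)\mathbf 1)$, with $C''\gg C'\gg1$. The segment lies in $X$, and (6) follows from Lipschitz continuity.

In both cases $K$ is independent of $\eta$. The recorded set $E_i$ determines $D^g(p_0)-D^g(p_0)$ up to a constant factor. Hence (2) gives the remaining hypothesis of Lemma B.1 when $\eta$ is small. This proves the claim, and $p$ is settled once (8) holds for every agent.

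Call a probe *extreme* if it sets a new maximum or minimum of some $v_i$ among the probes in its cluster. A new maximum is uniform among the unsettled active points of the cluster above the old one. It halves their number with probability at least $1/2$, and the same holds for minima. So there are $O(\log(1/\epsilon))$ extreme probes in expectation.

Between extreme probes, split each agent's current range of values into $O(\log(1/g))$ intervals, each of length at most the larger of $g$ and $\gamma$ times its distance to the ends. By (8), no two probes have the same $n$-tuple of intervals. There are thus $O(\log^n(1/g))$ probes between consecutive extreme ones. ∎

### B.3 Converting a balanced simplex

Consider a non-outer vertex $p$ sharing a simplex with an outer vertex labelled $\mathbf 1_j$. Then $\lambda(p)p_j\le1/(2L)$. Raising an agent's holding $x_j$ to $1$ decreases $b_p$ by at least $(1-x_j)/(2L)$. So each $\hat z_i$ gives its agent $1-O(g_0)$ units of resource $j$. The label $\xi$ of $p$ therefore has $\xi_j\ge1/2$, while $p\cdot\xi=O(g_0)$. By Lemma A.4, with $\pi$ any vertex, a balanced simplex has no outer vertex.

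Let $p$ be the vertex labelled at the largest scale $g$. Average the stored trades with the balancing weights. The resulting $z_i$ satisfy $\Delta_{i,p}(z_i)\le2C_1g$ and $\sum_iz_i\in\mathbb R\mathbf 1$. By (3), $|\sum_iz_i|\lesssim g$.

By (4), the label of $p$ then has norm at most $C\hat r$, with $C$ independent of $C_2$. For large $C_2$ this forces $g=\epsilon$. Removing the $O(\epsilon)$ excess gives an $O(\epsilon)$-CE.

## C Bounding $L^{\rm CE}$ with Few Agents

Here $d=n$. Put $\delta=\sqrt\epsilon$, and write $\circ$ for the coordinatewise product. For $y\in\mathbb R^n$, let
$$F(y)=\max_{z\text{ feasible}}\min_i\big(u_i(z_i)-y_i\big),\qquad U(y)=y+F(y)\mathbf 1.$$
The function $F$ is concave, nonincreasing and Lipschitz, and $F(y+s\mathbf 1)=F(y)-s$. Also $U(y)\le\mathbf 1$.

### C.1 Dual pairs

Let $\mathcal Q=[1/(2nL),2L]^m$. A *dual pair* $(\lambda,h)$ consists of a probability vector $\lambda$ and a vector $h$ such that, for some $q\in\mathcal Q$,
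$$h_i\ge\max_{z\in X_i}\big(\lambda_iu_i(z)-q\cdot z\big)\quad\text{for all }i.$$
Dual pairs form a convex set. The *transfer* of a pair at $y$ is $t(y)=h-\lambda\circ U(y)$.

The empty bundle gives $t_i\ge c_0-\lambda_iU_i$, where $c_0=m/(2nL^2)$. In particular, if $\max_it_i\le c_0/2$, then
$$\lambda_i\ge c_0/2\quad\text{and}\quad v_i(p)\le U_i+t_i/\lambda_i\quad\text{for }p=q/\|q\|_1.\tag{9}$$

For $\|\alpha\|_\infty\le1/2$ and $w\in\mathbb R^n$, define
$$\Psi_y(\alpha,w)=\max_{z_i\in X_i}\Big\{\min_i\big[(1+\alpha_i)(u_i(z_i)-U_i(y))-w_i\big]-\max_{q\in\mathcal Q}q\cdot\sum_i(1+\alpha_i)z_i\Big\}.$$
The minimax theorem gives
$$\Psi_y(\alpha,w)=\min_{(\lambda,h)}\big\{(\mathbf 1+\alpha)\cdot t(y)-\lambda\cdot w\big\},\tag{10}$$
so $\Psi_y$ is concave.

Let $\sigma=\sum_iz_i$. Removing the excess $\sigma^+$ costs each agent at most $L\|\sigma^+\|_1$. Sharing the unused supply $\sigma^-$ equally gives each at least $\|\sigma^-\|_1/(nL)$. So at $\alpha=0$ the expression in braces is at most $F(U(y)+w)-c|\sigma|$. Feasible trades attain $F(U(y)+w)$. Therefore
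$$\Psi_y(0,w)=F(y+w)-F(y)\le\mathbf 1\cdot t(y)-\lambda\cdot w\tag{11}$$
for every dual pair. In particular $\mathbf 1\cdot t(y)\ge0$.

### C.2 Labelling a cut

*Coarse probes.* The function $G(y)=\min_{(\lambda,h)}\max_it_i(y)$ is Lipschitz. At each point of a $\delta$-net of the cut, use Lemma A.2 over $(\lambda,q)$ to compute, within $\delta$, the value $G$, a minimizer, and the transfer of a pair with $\mathbf 1\cdot t\le\delta$. This takes $\widetilde O(\delta^{-(k-1)})$ estimates and $\widetilde O(\delta^{-(k+1)})$ rounds.

Assign each unlabelled point $y$ of the cut to a nearest net point. If the estimate of $G$ there exceeds $C_3\delta$, for a large constant $C_3$, give $y$ the estimated transfer as a *coarse label*. This label is within $O(\delta)$ of some transfer with $\mathbf 1\cdot t(y)=O(\delta)$. Otherwise call $y$ *active*. By (9), we then know a price $p$ with $v_i(p)\le U_i(y)+O(\delta)$ for all $i$.

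*Cost of an evaluation.* Let $y$ be active, $r\gtrsim\delta$, $\|\alpha\|_\infty\le r$ and $\|w\|_\infty\le\delta$. The objective defining $\Psi_y(\alpha,w)$ differs from the one at $(0,0)$ by $O(r)$. So trades with suboptimality $\Delta$ satisfy
$$|\sigma|\lesssim r+\Delta,\qquad u_i(z_i)\ge U_i(y)-O(r+\Delta).$$
By Lemmas A.1(c) and A.2, we can evaluate $\Psi_y(\alpha,w)$ within $c\epsilon$ at loss $\widetilde O(r/\epsilon^2)$. The value $F(y)$, which this evaluation needs, is obtained first in the same way.

*Fine probes.* While an active point $y_0$ is unlabelled, do the following.

1. Apply Lemma A.2 at scale $\epsilon$ to $\phi(w)=2F(y_0)-F(y_0+w)-F(y_0-w)$ on $[-\delta,\delta]^n$. With $S=\{\phi\le\epsilon\}$, this gives a symmetric convex set $N$ with $cS\subset N\subset S/2$. Let $\tau\le\delta$ be its inradius, and put $r=\min\{1/2,K\epsilon/\tau\}$ for a large constant $K$.
2. By nested convex search, find bounded vectors $\hat t,\hat\lambda$ with $\Psi_{y_0}(\alpha,w)\le\hat t\cdot\alpha-\hat\lambda\cdot w+\epsilon$ for all $\|\alpha\|_\infty\le r$ and $\|w\|_\infty\le\delta$. They exist because $\Psi_{y_0}$ is concave and vanishes at the origin.
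3. Give each unlabelled active point $y=y_0+w$ with $w\in N$ the *fine label* $\hat t-\hat\lambda\circ(w-(\hat\lambda\cdot w)\mathbf 1)$, and store $\tau$ with it.

**Lemma C.1.** *A fine label at $y$ is within $\tau/K+O(\epsilon)$ of a transfer $t(y)$ with $\mathbf 1\cdot t(y)=O(\epsilon)$. On the ball of radius $\tau$ about $y$, the function $F$ is within $O(\epsilon)$ of an affine function.*

*Proof.* Insert (10) into step 2 and exchange the minimum and maximum. Some dual pair satisfies
$$\mathbf 1\cdot t(y_0)+r\|t(y_0)-\hat t\|_1+\delta\|\lambda-\hat\lambda\|_1\le\epsilon.$$
For $w\in S$, inequality (11) at $\pm w$ and $\phi(w)\le\epsilon$ give $F(y_0+w)=F(y_0)-\lambda\cdot w+O(\epsilon)$. This proves the second claim, since $2N\subset S$. It also gives
$$t(y_0+w)=t(y_0)-\lambda\circ\big(w-(\lambda\cdot w)\mathbf 1\big)+O(\epsilon).$$
The coordinates of the middle term sum to zero. The first claim follows from $|w|\lesssim\delta$ and $\epsilon/r\le\tau/K+2\epsilon$. ∎

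To count fine probes, let $Q(y)$ be the $\epsilon$-subdifferential of $-F$ at $y$. It lies in the probability simplex, which we translate into $\mathbf 1^\perp$. It satisfies (1) with $g=\epsilon$. Its support function is [22, §23]
$$w\mapsto\inf_{s>0}\frac{F(y)-F(y+sw)+\epsilon}{s}.$$

Suppose $\phi(w)>\epsilon$. Then at one of $y_0\pm w$, the function $-F$ exceeds a tangent at $y_0$ by more than $\epsilon/2$. Considering $s\le1$ and $s\ge1$ in the formula gives $\max_{\zeta,\zeta'\in Q(y_0)}w\cdot(\zeta-\zeta')\ge\epsilon/2$.

This has two consequences. First, $\tau\gtrsim\min\{\delta,\epsilon/\operatorname{diam}Q(y_0)\}$, so a fine probe has loss
$$\widetilde O\big((\delta+\operatorname{diam}Q(y_0))/\epsilon^2\big).\tag{12}$$
Second, for small $\eta$, (2) places the whole cluster of $y_0$ inside $y_0+N$. So each cluster receives at most one fine probe.

### C.3 Converting a balanced simplex

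Next to an outer vertex labelled $\mathbf 1_j$ we have $U_j\le0$, and hence $t_j\ge c_0$. Non-outer labels have coordinate sum $O(\delta)$. The index of a largest coordinate is never in $J$, so $|J|<n$. Lemma A.4 with $\pi=\mathbf 1/n$ excludes outer vertices.

Average the dual pairs behind the labels with the balancing weights. The averaged transfer is within $O(\delta)$ of $\mathbb R\mathbf 1$ and has sum $O(\delta)$. So $G\le C\delta$ on the simplex, with $C$ independent of $C_3$. For large $C_3$ this excludes coarse labels.

Let $y$ be the vertex with the largest stored $\tau$. By Lemma C.1, the averaged pair has
$$\mathbf 1\cdot t(y)\lesssim\epsilon,\qquad\max_it_i(y)\lesssim\tau/K+\epsilon.$$
These conditions are convex in $(\lambda,q)$. The mechanism finds a pair satisfying them, with larger constants, in $\widetilde O(\epsilon^{-2})$ rounds. Since $\mathbf 1\cdot t\ge0$, this pair has $|t|\lesssim\tau/K+\epsilon$.

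Put $w_i=t_i/\lambda_i$ and $U=U(y)$. By (9), the pair's price $p$ has $v(p)\le U+w$, and $|w|\le\tau+O(\epsilon)$ for large $K$. By Lemma C.1, Lipschitz continuity and (11),
$$F(v(p))\ge F(U+w)\ge-F(U-w)-O(\epsilon)\ge-2\,\mathbf 1\cdot t-O(\epsilon)\ge-O(\epsilon).$$
So some feasible allocation has loss $O(\epsilon)$ at $p$. A last convex search finds one in $\widetilde O(\epsilon^{-2})$ rounds.

### C.4 Proof of Theorem 4.1

Sections B.3 and C.3 prove correctness. There are $O(\log(1/\epsilon))$ cuts and scales. At scale $g$, each cluster met by a cut receives $\widetilde O(1)$ probes in expectation. A probe uses $\widetilde O(1)$ estimates and $\widetilde O(g^{-2})$ rounds. By (5) and (12), its loss is $\widetilde O(g^{-2})$ times the cluster's weight.

Lemma A.3 therefore bounds the expected number of estimates, number of rounds and loss by
$$\widetilde O\big(\epsilon^{-(k-1)/2}\big),\qquad\widetilde O\big(\epsilon^{-2-(k-1)/2}\big),\qquad\widetilde O\big(\epsilon^{-2-(k-2)^+/2}\big).$$
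The coarse probes and final searches fit within these bounds. The remaining rounds lose $O(\epsilon T)$ in expectation. Substituting $k=d-1$ and the stated $\epsilon$ completes the proof. ∎

## D Lower Bounds

Number agents and resources from $0$, and let $e_i=\mathbf 1/n$. Describe a net trade by its coordinate sum $\mu$ and by the vector $z\in\mathbb R^{m-1}$ of its coordinates other than $0$. Fix a small constant $\kappa$. At prices proportional to $(1,\mathbf 1+\kappa y)$, the budget plane is $\mu+\kappa y\cdot z=0$.

We specify functions $w_i(\mu,z)$ and set $u_i=\varphi(w_i)$. Here $\varphi$ is a fixed smooth concave map of their range into $[0,1]$ with $\varphi'>0$.

### D.1 Two economies

Take $\varphi$ affine, and let
$$w_0=\mu\pm\kappa\epsilon z_1,\qquad w_i=\mu-\kappa\|z\|_1\quad(i\ge1).$$
In a round with loss $\ell$, every $w_i\ge-C\ell$, because endowments are affordable. Sum these inequalities, noting that $-\sum_i\mu^i$ is the total unused supply. For small $\epsilon$, it follows that all trades are $O(\ell)$.

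At prices $p$, agent $0$ can gain $\gtrsim|p-p^\pm|$ by trading, where $p^\pm$ is her normalized gradient. So $\ell\gtrsim|p-p^\pm|$, while $|p^+-p^-|\asymp\epsilon$.

The mean observations in the two economies differ by $O(\epsilon\ell)$. The KL divergence between the transcripts is thus $O(\epsilon^2\mathbb E[L^{\rm CE}_T])$. Either $\mathbb E[L_T^{\rm CE}]\gtrsim\epsilon^{-2}$, or Pinsker's inequality shows that one economy has loss $\gtrsim\epsilon T$. Taking $\epsilon=T^{-1/3}$ gives $\Omega(T^{2/3})$. Distinguishing the economies also takes $\Omega(\epsilon^{-2})$ rounds.

This proves (a) for $d\le3$ and (b) for $d=2$. Part (c) is trivial for $d=2$. From now on, $k\ge2$.

### D.2 A hidden network

Let $K$ be a large power of two, $M=K^{k-1}$ and $R=\log_2M$. The butterfly network has inputs and outputs $0,\dots,M-1$, and $R$ levels of two-by-two switches. It has one path from each input to each output.

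A *routing* is a set of such paths with distinct inputs and distinct nonzero outputs, and with at most $R$ paths on each edge. It is *full* if it has $M-1$ paths, so that exactly one input is unused. A *timing* assigns a number in $[K]$ to each switch.

**Lemma D.1.** *Each routing and timing determine smooth functions $A,B$ of $(\tau,\xi)\in\mathbb R\times\mathbb R^{k-1}$ with the following properties.*

1. *The derivatives of $A$ of orders $1$ to $3$, and of $B$ of orders $0$ to $2$, are $O(1)$.*
2. *Outside a ball $\mathcal B$ of radius $O(KR^3)$ about the origin, $\tau B+\xi\cdot\nabla_\xi A\le-c|(\tau,\xi)|$.*
3. *There are fixed points $o_j$ at mutual distances at least $10$. For a full routing with unused input $j$, we have $|B|+|\nabla_\xi A|\ge c$ at distance more than $2$ from $o_j$.*
4. *Each path has a fixed region in $\mathcal B$. Deleting the path, or changing the timing of its switches, changes $(A,B)$ only there. No point lies in the regions of more than $2R$ paths of a routing.*
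5. *There is a fixed $A^0$ with bounded gradient and $|A-A^0|=O(1)$. Each switch has $K$ disjoint windows, of which the timing selects one. A path's region meets only windows of its own switches. If $k\ge3$, then $A=A^0$ outside the selected windows.*

*Proof.* Regard $\tau$ as height, and start from $A=0$ and $B=-1$.

*Strands.* Fix a smooth, radially nonincreasing function $\phi$, supported in the unit ball and equal to $1-|\xi|^2$ for $|\xi|\le1/2$. Fix a smooth cutoff $\psi$ equal to $1$ on $[0,1/4]$ and to $0$ beyond $1/2$. A *strand* is a smooth curve $\xi=\gamma(\tau)$ with bounded derivatives up to order three. It adds $\phi(\xi-\gamma(\tau))$ to $A$. A *live* strand also adds $2\psi(|\xi-\gamma(\tau)|)$ to $B$.

Strands are kept at horizontal distance at least $3$. Then
$$|\nabla_\xi A|\ge c\quad\text{wherever }|B|<1.\tag{13}$$
A strand that is not live can be faded in or out over unit height without affecting (13).

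*Cables.* Arrange $M$ cubical sites of side $\Theta(R)$ in a grid in $\mathbb R^{k-1}$, with $K$ sites per side. Each site has $R$ lanes, spaced $10$ apart in direction $\xi_1$. An edge of the butterfly is a *cable* of $R$ strands occupying the lanes of a site. If $a$ paths use the edge, its first $a$ strands are live.

In two adjacent sites, any set of live lanes can be changed into any other of the same size within height $O(R^2)$. Fade out the other strands, move the live ones to their new lanes, and fade the others back in. For $k=2$ the live strands move in order. For $k\ge3$ they move one at a time around each other. Call this a *rearrangement*.

*Levels.* Divide the bits of a cable's index among the $k-1$ coordinates. The two cables entering a switch then lie in one row. At most $K$ parallel rounds of exchanges between adjacent cables, as in odd–even transposition sort, make all these pairs adjacent. We undo the exchanges after the switches. For $k\ge3$, an exchange moves the strands along fixed disjoint curves, whichever of them are live. For $k=2$, it is a rearrangement that swaps the two loads.

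In a switch, the two cables rise side by side through $K$ consecutive windows of height $O(R^2)$. The selected window contains the rearrangement from incoming to outgoing loads. All levels together have height $O(KR^3)$.

*Closing the network.* Join the first lane of each output $j\ne0$ to the first lane of input $j$ by a live arc around the side of the network. Within each plane parallel to the $(\tau,\xi_1)$-plane, nest these arcs as in the closure of a braid. They fit within size $O(KR)$ and consist of strands and two U-turns each. Returning strands use a profile equal to $\xi_1^2-\sum_{l\ge2}\xi_l^2$ for $|\xi|\le1/2$, in place of $\phi$.

All U-turns are copies of one fixed piece, up to reflection in $\tau$. Let $\Gamma$ be a smooth planar U-shaped arc of small curvature with vertical legs. Choose a smooth $f(\tau,\xi_1)$ vanishing exactly on $\Gamma$ and agreeing near the legs with the $\xi_1$-derivatives of the two profiles. Their signs are compatible, since one profile has a maximum in $\xi_1$ and the other a minimum.

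Within distance $1/2$ of $\Gamma$, put
$$A=\int f\,d\xi_1-\sum_{l\ge2}\xi_l^2,\qquad B=2\psi(\operatorname{dist}(\cdot,\Gamma))-1,$$
and cut $A$ off farther away. Adding functions of $\tau$ along the legs matches this piece to the strands. Compactness gives (13).

Input $0$ occupies a corner site, on the side away from the arcs, with its first lane at $\xi=0$. Feed it by a vertical live strand from $\tau=-\infty$. At an unused input $j$, the arriving strand ceases to be live over unit height, at a point $o_j$. At an unused nonzero output, the reverse happens. For a full routing, (13) fails only near the one point $o_j$.

*Far field.* Place everything except the feeding strand above height $1$. Add $-\eta\sqrt{1+|\xi|^2}$ to $A$, with $\eta$ a small constant, which preserves (13). As $\tau$ decreases from $0$ to $-1$, interpolate $B$ to the constant $1$, and keep it there below. In this range $A$ is radially decreasing, and $|B|<1$ implies $|\xi|\ge1/4$, so (13) still holds.

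Far from the origin, $\tau B\le2-|\tau|$ and $\xi\cdot\nabla_\xi A\le-\eta(|\xi|-1)$. This proves properties 1 to 3.

A path's region is the union of the blocks occupied by its cables, exchanges, switches and two endpoints. Each block carries at most two cables. Let $A^0$ be $A$ with all rearrangements replaced by vertical strands. Properties 4 and 5 follow. ∎

### D.3 An economy containing the network

Choose constants $\kappa\gg\beta\gg\rho\gg\theta>0$ in this order. Let $b\in\mathbb R^{m-1}$ have its first $k$ coordinates equal to $\beta$ and the rest zero. Put $P=[-\rho,\rho]^k\times\{0\}$. Choose $\delta\asymp1/(KR^3)$ so that $\delta\mathcal B$ has radius at most $\rho/4$.

For $1\le i\le k$, with $s=z_i+\beta$, let
$$w_i=\mu-\kappa s^2-\tfrac12\big|\mu+\kappa s(s-\beta)\big|-\kappa(|s|-\rho)^+-\kappa\sum_{j\ne i}|z_j|.$$
This is concave, as one sees by writing the first absolute value as a maximum over two signs. For $i>k$, let $w_i=\mu-\kappa\|z\|_1$.

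For agent $0$, put $\omega=b-z$ and $\nu=\mu+\kappa\,\omega\cdot z$. Let $\omega'$ be the projection of $\omega$ onto the first $k$ coordinates. The *location* of her bundle is
$$(\tau,\xi)=\frac1\delta\Big(\frac{|b|^2-|b-\omega'|^2}{2|b|},\ \operatorname{proj}_{b^\perp}\omega'\Big)\in\mathbb R\times\mathbb R^{k-1}.$$
On $P$, the map $\omega\mapsto\delta(\tau,\xi)$ is close to an isometry. Fix a smooth, compactly supported $\chi$ with $\chi(0)=0$ and $\chi'(0)=1$. Evaluating $A$ and $B$ at the location, set
$$w_0=\mu-\frac\kappa2|\omega|^2+h,\qquad h=-\theta\delta^2\Big[A+\frac{\chi(\nu/\delta)}{\kappa|b|}\,(B-\partial_\tau A)\Big].\tag{14}$$

By property 1, $h=O(\delta)$ and $\|h\|_{C^2}=O(\theta)$. Take $\varphi''<0$. Then $\varphi(w_0)$ is strongly concave when $h=0$, and remains concave for small $\theta$. All marginal values of all $w_i$ lie in $[1/4,2]$. So these economies belong to $\mathcal E_{L_0}$, with $L_0$ independent of $K$.

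**Lemma D.2.** *Fix a full routing with unused input $j$, and a feasible pair with loss $\ell$.*

*(a) If agent $0$'s location is in $\mathcal B$, then $|\nu|\lesssim\ell$.*

*(b) If $\ell\le c\delta^2$, then her location is within distance $3$ of $o_j$.*

*Proof.* First take $h=0$ and $\ell=0$. Every agent has $-O(\beta)\le w_i\le\mu-c|z|^2+O(\beta)$. Since $\sum_i\mu^i\le0$, all trades are $O(\sqrt\beta)$, and so all bundles are interior. By Lemma A.1(b), they lie on the budget plane. Agent $0$'s first-order condition gives prices with $y=b-z^0=O(\sqrt\beta)$. These prices are positive, so markets clear.

On the budget plane, an agent $1\le i\le k$ maximizes
$$-y\cdot z-s^2-\tfrac12\Big|(s-\beta)(s-y_i)-\sum_{l\ne i}y_lz_l\Big|-(|s|-\rho)^+-\sum_{l\ne i}|z_l|.\tag{15}$$
The first three terms have slope $O(\sqrt\beta)$ near her trade. Hence $|s|\le\rho$ and $z_l=0$ for $l\ne i$. Agents $i>k$ do not trade. Market clearing now gives $y\in P$.

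Return to (14). By compactness and $h=O(\delta)$, there is a constant $\ell_0>0$ such that, for large $K$, loss $\ell\le\ell_0$ implies $\operatorname{dist}(y,P)\le\rho$. Both claims are trivial when $\ell$ exceeds a fixed positive constant, so assume it is small. Let $\bar y$ be the projection of $y$ onto $P$.

Within distance $\rho$ of $(s,z_{-i})=(\bar y_i,0)$, expression (15) equals
$$-\tfrac\beta2|s-y_i|-(|s|-\rho)^+-\sum_{l\ne i}|z_l|$$
plus a function of slope $O(\rho)$. It therefore decreases at least linearly away from that point, and by concavity this holds globally. For $i>k$ the same is true at $z=0$.

By Lemma A.1(b), budget errors and unused supply are $O(\ell)$. So every agent $i\ge1$ is within $O(\ell)$ of her demand. Agent $0$ is then within $O(\ell)$ of the point $\bar x$ of her budget plane with $\omega=\bar y$.

On that plane, $\nu=\kappa(\omega-y)\cdot(b-\omega)$. Under the hypothesis of (a), $\bar y$ is in the relative interior of $P$. Then $\bar y-y$ and $b-\bar y$ have disjoint supports, so $\nu(\bar x)=0$. This proves (a).

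For (b), differentiate (14) in $\omega$ along the budget plane. The gradient at $\bar x$ is
$$V=\kappa(y-\bar y)-\theta\delta\,\Xi+O(\theta|y-\bar y|),\qquad\Xi=\nabla_\xi A+B\,\frac{b-\bar y}{|b|}.$$
The terms involving $\partial_\tau A$ cancel when $y=\bar y$, and the $C^2$ bound on $h$ gives the error term. Since $\bar x$ is interior and the Hessian is bounded, $\ell\gtrsim|V|^2$.

Suppose $\bar y$ is on the relative boundary of $P$. Property 2 gives $\Xi\cdot\bar y\le-c\rho+O(\rho^2/\beta)\le-c'\rho$. Also $(y-\bar y)\cdot\bar y=\rho\sum_{l\le k}|y_l-\bar y_l|$. Pairing with $\bar y$ shows that the first two terms of $V$ cannot cancel. As $\Xi$ vanishes beyond coordinate $k$, their sum has norm $\gtrsim\kappa|y-\bar y|+\theta\delta$.

If $\bar y$ is in the relative interior, these two terms are orthogonal. The same bound then follows from property 3, unless $\bar x$ is located within distance $2$ of $o_j$. Apart from that case, small $\theta$ gives $|V|\gtrsim\delta$, and so $\ell\gtrsim\delta^2$. Finally, when $\ell\le c\delta^2$, the actual location is within $O(\delta)$ of that of $\bar x$. ∎

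### D.4 Proof of Theorem 4.2

Independently draw a uniform permutation $\pi$ of $\{0,\dots,M-1\}$, a uniform output $l\ne0$, and a uniform timing. Let $\pi'$ be $\pi$ followed by the transposition of $0$ and $l$. Let $I$ consist of the paths $j\to\pi(j)$ with $\pi(j)\ne0$, and define $I'$ from $\pi'$ in the same way.

An edge at level $a$ joins $2^a$ inputs to $M2^{-a}$ outputs. It carries at least $R$ paths with probability at most $\binom{2^a}{R}2^{-aR}\le1/R!$. So $I$ and $I'$ are full routings with probability $1-o(1)$, and we restrict all averages to this event.

Their unused inputs are different. Yet deleting the path to $l$ from either gives the same routing $I''$. We show that the transcripts under $I$ and $I''$ are at total variation distance $o(1)$ on average. By symmetry the same holds for $I'$ and $I''$. It follows that no mechanism can identify the unused input with probability $2/3$ on every instance.

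**Part (a), for $k\ge3$.** Let $K$ be the least power of two with $K^{k+4}\ge T$. Suppose $\mathbb E[L_T^{\rm CE}]\le c'\delta^2T$ for all full routings and timings, with $c'$ small. By Markov's inequality and Lemma D.2(b), with probability at least $2/3$ most rounds are located near $o_j$. So the transcript identifies the unused input.

Give a round the *charge* $\delta^4/K+\delta^3|\nu|$ if its location is in $\mathcal B$, and zero otherwise. The charge depends only on the allocation. By Lemma D.2(a), the expected total charge under $I$ is at most
$$W=CT\delta^4/K,\qquad\text{and}\qquad RW/M\to0.$$

Let $\mathcal R$ be the region of the path to $l$. Stop the interaction just before the charge accumulated in $\mathcal R$ would exceed a threshold $\alpha$. By property 4 and Markov's inequality, the probability of stopping under $I$, averaged over $l$, is $O(RW/(M\alpha))$.

Introduce a reference law for the observations. It uses (14) with $(A^0,-1)$ inside $\mathcal R$, and with the common functions of $I$ and $I''$ outside. It need not come from an economy. It does not depend on the timing of the deleted path's switches.

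For a round located in $\mathcal R$, the squared difference between the reference mean and the mean under $I$ or $I''$ is at most
$$C\delta^3|\nu|+C\delta^4\,\mathbb I\{\text{the location is in a selected window}\}.$$
This follows from property 5 and $|\chi(s)|^2\lesssim|s|$. Under the reference law, the location is independent of the windows selected in $\mathcal R$. So the indicator has average at most $1/K$.

By the chain rule, the KL divergence from the stopped reference transcript to the stopped transcript under $I$, or under $I''$, is $O(\alpha)$ on average. Pinsker's inequality now bounds the average distance between the unstopped transcripts under $I$ and $I''$ by
$$O\big(\sqrt\alpha+RW/(M\alpha)\big).$$
This is $o(1)$ for $\alpha=(RW/M)^{2/3}$, a contradiction. Hence some instance has
$$\mathbb E[L_T^{\rm CE}]\gtrsim\delta^2T=\widetilde\Omega\big(T^{1-2/(k+4)}\big)=\widetilde\Omega\big(T^{(d+1)/(d+3)}\big).$$

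**Parts (b) and (c), for $k\ge2$.** Take the largest $K$ for which $\epsilon\le c\delta^2$, so that $K=\widetilde\Omega(\epsilon^{-1/2})$. By Lemma D.2(b), an $\epsilon$-CE identifies the unused input. In $T$ rounds under $I$, the expected number located in $\mathcal R$, averaged over $l$, is $O(RT/M)$.

With noise, each such round adds $O(\delta^4)$ to the KL divergence between $I$ and $I''$. The total is $o(1)$ if $T\le K^{k+3}$, which proves (b). Without noise, the transcripts agree until a query falls in $\mathcal R$. This has probability $o(1)$ if $T\le K^{k-1}/R^2$, which proves (c). ∎

## E Further Discussions

### E.1 On the parametric bound

The two economies of Section D.1 are additively separable with known features. They belong to the model of [13] when features may differ between agents, an extension that Section 3.2 of that paper says its results cover. So the $\widetilde O(\sqrt T)$ bound stated there for the CE loss cannot hold in that generality.

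The difficulty is in Lemma B.5 of [13]. It applies an anti-concentration bound, proved for a fixed bundle, to the optimal bundle at the posted prices. Those prices depend on the sampled parameters. Our lower bounds say nothing about the fair division loss of [13], which does not involve prices.

### E.2 On the loss function

The CE loss does not explicitly penalize overspending or unused supply, but Lemma A.1(b) bounds the value of both by $O(\ell)$. Given an $\epsilon$-CE, first hand out the unused supply. Then let each agent above her budget give up the required $O(\epsilon)$ fraction of her bundle, and share these goods in proportion to the other agents' deficits.

Markets now clear exactly, every budget holds with equality, and every bundle is $O(\epsilon)$-optimal. The conversion uses no information about utilities. Our sample and query complexities are therefore also tight for this stricter notion of approximate equilibrium.
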